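# Approximation Thresholds for the Average Length of Inhibitory Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibitory rules exclude a decision instead of asserting one. Algorithms that construct them are compared in experiments by average rule length, whereas the known hardness results concern a single rule or the longest rule of a system. For the longest rule, the best polynomial-time approximation ratio is essentially $\ln K$, where $K$ is the size of the largest decision class.

We determine the corresponding threshold for the average length. Fix $0<\alpha<1/2$ and $\beta>0$, and consider tables with at most $K^\beta$ attributes and minimum average rule length at least $K^\alpha$. Let $\theta=\max\{w_0\beta,1-\alpha\}-(w_0+1)\alpha$, where $w_0=\lfloor1/\beta\rfloor$, and suppose that $\theta>0$. On these tables, the m-greedy and e-greedy algorithms have ratio at most $\theta\ln K+O(1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves a smaller coefficient of $\ln K$, even for binary tables with two decisions. For the m-greedy algorithm, explicit tables show that the ratio is tight up to an additive constant.

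**Keywords:** Inhibitory Rules · Average Length · Greedy Algorithms · Set Cover · Hardness of Approximation.

## 1 Introduction

A system of rules is a readable description of a data set, provided that its rules are short. In an inhibitory rule, a conjunction of conditions "attribute = value" implies that a certain decision does not occur. The theory of such rules and their use in classification are presented in [2], and dynamic programming methods for their optimization in [1].

Ostonov, Zielosko, Jabłoński, Magiera, and Moshkov [13] construct systems of inhibitory rules by solving a set cover problem for each row and each decision to be excluded. Let $K$ be the size of the largest decision class. They prove that their m-greedy algorithm approximates the minimum depth (maximum rule length) of a full system within essentially $\ln K$, and that the ratio $(1-\varepsilon)\ln K$ is unattainable unless $\mathrm P=\mathrm{NP}$. Their statistical comparison, however, is based on the *average* length. Its winner is the e-greedy algorithm, for which they give no guarantee.

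The lower bound of [13] does not apply to averages: in its tables, all rows but one have a rule of length 1. The hard row cannot simply be repeated, because rows must be distinct, and attributes that distinguish the copies may also shorten their rules.

The closest earlier work on this effect is that of Kushilevitz, Linial, Rabinovich, and Saks [7]. They proved that, among $m$ distinct binary vectors, $O(\sqrt m)$ coordinates suffice on average to identify a vector, and that projective planes attain this bound. Their result concerns the size of the optimum rather than its approximability. For decision trees, Li, Liang, and Mussmann [8] showed that a greedy algorithm becomes more accurate as the optimum grows. For rules, the classical analysis of set cover [5, 10, 14] can be applied to each row. It gives the ratio $(1-\alpha)\ln K+O(1)$ when the minimum average length is at least $K^\alpha$.

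Section 2 fixes the notation, and Sect. 3 collects the facts about set cover that we need. Section 4 obtains upper bounds by analyzing all rows together. Section 5 proves matching lower bounds by embedding one set cover problem into at least half of the rows of a table. Section 6 contains conclusions.

Our main result concerns tables with at most $K^\beta$ attributes and minimum average length at least $K^\alpha$, for fixed $0<\alpha<1/2$ and $\beta>0$. Put

$$\theta=\theta(\alpha,\beta)=\max\{w_0\beta,\,1-\alpha\}-(w_0+1)\alpha,\qquad w_0=\lfloor1/\beta\rfloor. \tag{1}$$

If $\theta>0$ and $\mathrm P\ne\mathrm{NP}$, then $\theta$ is the best coefficient of $\ln K$ achievable in polynomial time, and both greedy algorithms achieve it. If $\theta\le0$, both have constant ratio. Since $\theta\le1-2\alpha$, the row-by-row bound is never tight on these classes. The threshold is alternately constant and linearly increasing in $\beta$, as Table 1 illustrates.

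**Table 1.** The threshold for $\alpha=0.1$. The row-by-row analysis gives $0.9$ throughout.

| $\beta$ | $[1/3,\,0.45]$ | $[0.45,\,0.5]$ | $[0.5,\,0.9]$ | $[0.9,\,1]$ | $[1,\infty)$ |
|---|---|---|---|---|---|
| $\theta$ | $0.6$ | $2\beta-0.3$ | $0.7$ | $\beta-0.2$ | $0.8$ |

## 2 Basic Concepts

We write $[m]=\{1,\dots,m\}$. A *decision table* $T$ has $n=n(T)$ columns, called *attributes*. Its rows are pairwise distinct tuples of nonnegative integers, each labeled with a decision. We assume that at least two decisions occur. The table is *binary* if all attribute values are 0 or 1. Let $N_t$ be the number of rows with decision $t$, and let $K=K(T)=\max_tN_t$.

Let $r$ be a row, and let $t$ be a decision of $T$ other than that of $r$. An *inhibitory rule for* $(r,t)$ is an expression

$$(a_{1}=b_1)\wedge\dots\wedge(a_{m}=b_m)\to\ \ne t,$$

where $a_1,\dots,a_m$ are distinct attributes, whose left-hand side holds for $r$ and for no row with decision $t$. Its *length* is $m$. The minimum length of such a rule is denoted by $l(T,r,t)$. Clearly, $1\le l(T,r,t)\le n$.

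A *full system* assigns a rule to each pair $(r,t)$. A *complete system* assigns to each row $r$ a rule for some pair $(r,t)$. As in the algorithms of [13], equal rules assigned to different rows are counted separately. Let $\bar L(S)$ be the average length of the rules of a system $S$. Its minimum values over complete and over full systems are denoted by $\bar L^c(T)$ and $\bar L^f(T)$. For tables with two decisions, the two kinds of systems coincide.

For $*\in\{c,f\}$, let $\mathcal T^*(\alpha,\beta)$ be the class of tables with

$$n(T)\le K(T)^\beta\quad\text{and}\quad \bar L^*(T)\ge K(T)^\alpha .$$

Throughout, $0<\alpha<1/2$ and $\beta>0$ are fixed, and implied constants may depend on them.

A *set cover problem* $(P,F)$ consists of a finite nonempty set $P$ and a family $F$ of subsets with union $P$. The minimum cardinality of a subfamily with union $P$ is denoted by $C_{\min}(P,F)$. The problem associated with $(r,t)$ has the rows with decision $t$ as its elements. Each attribute gives a condition satisfied by $r$, and this condition *covers* the elements that violate it. Covers correspond exactly to rules for $(r,t)$.

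Given a set cover algorithm $al$, the algorithm $\mathcal A^f_{al}$ of [13] applies it to every pair $(r,t)$. The algorithm $\mathcal A^c_{al}$ does the same and keeps a shortest rule for each row.

## 3 Approximate Algorithms for the Set Cover Problem

### 3.1 Modified and Extended Greedy Algorithms

A *greedy step* adds a set that covers the maximum number of uncovered elements. The *m-greedy algorithm* [13] makes greedy steps until it has a cover, and then deletes redundant sets one by one.

We need only the following features of the *e-greedy algorithm* [13].

- It deletes repeated and non-maximal sets. Each remaining set that is the only one to contain some element is placed in a family $B_0$.
- For the elements not covered by $B_0$, it maintains a pool of partial covers, starting from the empty one. In each round it may prune the pool, but it retains a member covering the most elements. It then records the members that are covers, and replaces every other member with extensions by one set, one of which is a greedy step.
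- It stops only after recording a cover. It returns $B_0$ together with a cover no larger than the smallest recorded one.

For real $g\ge1$, let $\varphi(g)$ be the maximum size of a set $X\subseteq P$ such that $|X\cap S|\le g$ for all $S\in F$. If some $s$ sets leave $u$ elements uncovered, then

$$\varphi(g)\le sg+u. \tag{2}$$

The next lemma is the argument of Lovász [10], adapted to a pool of partial covers.

**Lemma 1.** *The m-greedy and e-greedy algorithms return covers of cardinality at most*

$$C_{\min}(P,F)+\int_1^\infty\frac{\varphi(g)}{g^2}\,dg .$$

*Proof.* Consider integers $u_0>\dots>u_m=0$ such that $u_i\le\varphi(g_i)$ for all $i<m$, where $g_i=u_i-u_{i+1}$. For each $g\ge1$, the sum of those $g_i$ that do not exceed $g$ is at most $\varphi(g)$. Indeed, if $j$ is the first such index, this sum is at most $u_j\le\varphi(g_j)\le\varphi(g)$. Therefore

$$m=\sum_{i<m}g_i\int_{g_i}^\infty\frac{dg}{g^2}\le\int_1^\infty\frac{\varphi(g)}{g^2}\,dg .$$

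The numbers of uncovered elements after successive greedy steps form such a sequence. This proves the bound for m-greedy.

For e-greedy, the family left after the deletions contains an optimal cover, and this cover contains $B_0$. Hence $|B_0|\le C_{\min}(P,F)$. Let $u_i$ be the least number of elements left uncovered by a member of the pool after $i$ rounds. If $u_i>0$, some member attaining $u_i$ survives pruning and is extended greedily. Thus no remaining set contains more than $u_i-u_{i+1}$ of its uncovered elements. The same holds for the deleted sets, each of which lies in a remaining set. So $u_i\le\varphi(u_i-u_{i+1})$. When $u_m=0$ for the first time, a cover with $m$ sets survives pruning and is recorded. □

*Remark 1.* Since $\varphi(g)\le\min\{gC_{\min},|P|\}$, the e-greedy algorithm has ratio at most $\ln(|P|/C_{\min})+2$ on every set cover problem.

### 3.2 Hardness for Problems with Few Sets

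We need the $(1-\eta)\ln|P|$ lower bound for problems with few sets. It is implicit in the reduction of Feige [4], Moshkovitz [11], and Dinur and Steurer [3]. We include a version of their argument to verify the bound on $|F|$. It uses two published results.

*Label cover* [3, Corollary 1.4 of the arXiv version]. An instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and partial maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$, where $|E|\le N=|\Sigma|$. A labeling of the vertices *satisfies* $e$ if $\pi_e$ maps the label of its left end to the label of its right end. It is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $(\ln N)^{-3}$ fraction can. (The cited result allows any constant exponent. Edge weights can be rounded to multiplicities, and $\Sigma$ can be padded.)

*Anti-universal sets* [12]; see also [4]. Fix $\Delta\ge2$. For $k\le|\Sigma|$, there is a family $H$ of at most $(\Delta/(\Delta-1))^kk^{O(\log k)}\log|\Sigma|$ maps $\Sigma\to[\Delta]$ with the following property. For any pairwise disjoint sets $Z_1,\dots,Z_\Delta\subseteq\Sigma$ of total size at most $k$, some $h\in H$ satisfies $i\notin h(Z_i)$ for all $i$. The family can be constructed deterministically in time polynomial in $|\Sigma|$ and in this size bound.

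**Proposition 1.** *Let $\mathrm P\ne\mathrm{NP}$ and $0<\eta<1$. No polynomial-time algorithm constructs a cover of cardinality at most $(1-\eta)C_{\min}(P,F)\ln|P|$ for all problems with sufficiently large $|P|$ and $|F|\le|P|^\eta$.*

*Proof.* Choose an integer $\Delta\ge2$, and then an integer $M\ge2/\eta$, so that

$$(1-\eta)\Delta M<(1-\eta/2)(\Delta-1)(M-2\Delta-1).$$

Take a label cover instance with large $N$, and put $k=\lfloor(\Delta-1)(M-2\Delta-1)\ln N\rfloor$. The corresponding family $H$ has at most $N^{M-2\Delta}$ members.

A *link* at a right vertex $v$ is a pair $(e,e')$ of edges with a common left end such that $e$ is incident with $v$. A *test* is a tuple $\tau=((e_i,e_i'))_{i\in[\Delta]}$ of links at the same vertex. The elements of $P$ are the pairs $(\tau,h)$, where $\tau$ is a test and $h\in H$. For $e'\in E$ and $\sigma\in\Sigma$, the set $S_{e',\sigma}$ contains $(\tau,h)$ if $e_i'=e'$ and $h(\pi_{e_i}(\sigma))=i$ for some $i$. Duplicate elements until $|P|=N^M$. Then $|F|\le N^2\le|P|^\eta$.

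Suppose that a labeling satisfies all edges. For each $e'$, take the set $S_{e',\sigma}$, where $\sigma$ labels the left end of $e'$. These $|E|$ sets form a cover: an element $(\tau,h)$ at $v$ is covered through link $i$, where $i$ is the value of $h$ on the label of $v$.

Conversely, take a cover with at most $(1-\eta)|E|\ln|P|$ sets. Let $\Lambda(e')$ be the list of labels $\sigma$ for which it contains $S_{e',\sigma}$. A *random link* at $v$ is obtained by choosing $e$, and then $e'$, uniformly. Form a test from $\Delta$ independent random links at the right end of a uniformly random edge. Each $e_i'$ is uniform on $E$, so

$$\mathbb E\sum_i|\Lambda(e_i')|\le(1-\eta)\Delta M\ln N\le(1-\eta/2)k .$$

With probability at least $\eta/2$, the sum is at most $k$. In this event, two of the sets $Z_i=\pi_{e_i}(\Lambda(e'_i))$ intersect, since otherwise some $(\tau,h)$ is uncovered. By symmetry, with probability at least $\eta/\Delta^2$ the first two lists have size at most $k$ and $Z_1\cap Z_2\ne\emptyset$.

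Label each left vertex by choosing a random incident edge $e'$ and a random member of $\Lambda(e')$. Label each right vertex with $\pi_e(\sigma)$, for a random link $(e,e')$ and a random $\sigma\in\Lambda(e')$. Undefined labels are chosen arbitrarily. For a uniformly random edge, the choices at its ends give two links distributed as the first two links of a test. The expected fraction of satisfied edges is therefore at least $\eta/(\Delta k)^2>(\ln N)^{-3}$.

Thus the supposed algorithm would distinguish the two cases of label cover. (If the sets do not cover $P$, the first case is excluded at once.) □

## 4 Upper Bounds on the Average Length of Rules

We first show that, on average over distinct rows, a few conditions exclude most of a decision class. As in the halving algorithm [9], we compare a row with a tuple of majority values. To make this comparison efficient, we split the class by a tree whose splitting threshold depends on the depth.

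Let $B$ be a set of $k\ge1$ tuples of length $n$, and let $s\ge256$ be an integer. Put $\delta_j=4/(s-j)$. The nodes of the tree are subsets of $B$, and the root is $B$. A node $Y$ of depth $j=j(Y)$ is treated as follows.

- If $|Y|\le k/s$, then $Y$ is a *small leaf*.
- Otherwise, if some attribute takes each of its values on at most $(1-\delta_j)|Y|$ tuples of $Y$, then $Y$ is split into nonempty children by the values of this attribute.
- Otherwise, $Y$ is a *large leaf*. Each attribute has a value taken on more than $(1-\delta_j)|Y|$ of its tuples. These values form the *center* of $Y$.

**Lemma 2.** *The tree has depth less than $s$, and the sum of $\delta_{j(Y)}|Y|$ over its large leaves is at most $8k/s$.*

*Proof.* We show by induction that a node $Y$ of depth $j$ satisfies $j<s$ and $|Y|\le k(1-j/s)^4$. If such a node has $|Y|>k/s$, then

$$s-j>s^{3/4}\ge64,\qquad \delta_j<4s^{-3/4}\le s^{-1/2}. \tag{3}$$

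Since $1-\delta_j\le(1-1/(s-j))^4$, both assertions pass to its children.

Put $\psi(y)=\max\{0,\ln(ys^2/k)\}$ and $\Phi(y)=y\psi(y)$, with $\Phi(0)=0$. The function $\Phi$ is convex. Suppose that a node of size $y$ and depth $j$ has children of sizes $y_i$, and write $\delta=\delta_j$. The vector $(y_i)$ is majorized by $((1-\delta)y,\delta y,0,\dots,0)$. Moreover, $\delta y>k/s^2$, so $\psi(\delta y)=\psi(y)-\ln(1/\delta)$. Hence

$$\sum_i\Phi(y_i)\le\Phi((1-\delta)y)+\Phi(\delta y)\le\Phi(y)-\delta y\ln(1/\delta).$$

By (3), $\ln(1/\delta)\ge\frac12\ln s\ge\frac14\psi(y)$. The right-hand side is thus at most $(1-\delta/4)\Phi(y)$, that is,

$$\sum_i\frac{\Phi(y_i)}{s-j-1}\le\frac{\Phi(y)}{s-j}.$$

So the sum of $\Phi(|Y|)/(s-j(Y))$ over all leaves is at most its value at the root, $2k(\ln s)/s$. Each large leaf has $\Phi(|Y|)\ge|Y|\ln s$, which gives the bound. □

**Lemma 3.** *Let $B$ and $s$ be as above, let $R$ be a finite set of pairwise distinct tuples of length $n$, and let $w\ge0$ be an integer. For each $r\in R$, one can choose at most $(w+1)s$ attributes so that the numbers $u_r$ of tuples of $B$ agreeing with $r$ on the chosen attributes satisfy*

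$$\sum_{r\in R}u_r\le k\Bigl(1+\frac{8n}{s}\Bigr)^w+|R|\,k\Bigl(\frac8s\Bigr)^{w+1}.$$

*Proof.* A *group* is either a small leaf, or a nonempty subset of a large leaf obtained by fixing one attribute to a value different from that of the center. Let $k_0$ be the total size of the small leaves. By Lemma 2, every group has at most $8k/s$ tuples, and the sizes of all groups sum to at most $k_0+8nk/s$.

Follow $r\in R$ down the tree, choosing the attributes on its path. There are three cases.

1. At some node, no child matches $r$. Then $u_r=0$.
2. The tuple $r$ reaches a large leaf and equals its center. Each leaf has at most one such $r$, so these tuples contribute at most $k-k_0$ in total.
3. The tuple $r$ reaches a small leaf, or it reaches a large leaf and differs from the center. In the latter case, also choose one attribute on which they differ. At most $s$ attributes have now been chosen, and the tuples of $B$ agreeing with $r$ on them form a group. Assign $r$ to this group.

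For $w=0$, this gives $\sum u_r\le k+|R|\cdot8k/s$. For $w\ge1$, apply the statement for $w-1$ to each group and the tuples assigned to it. We obtain

$$\sum_{r\in R} u_r\le k-k_0+\Bigl(k_0+\frac{8nk}s\Bigr)\Bigl(1+\frac{8n}s\Bigr)^{w-1}+|R|\,\frac{8k}s\Bigl(\frac8s\Bigr)^w,$$

which implies the required inequality. □

We now combine Lemmas 1 and 3, choosing a different $s$ for each $g$.

**Theorem 1.** *Let $T$ be a decision table with $n$ attributes and $K=K(T)$. Let $*\in\{c,f\}$ and $A=\bar L^*(T)$, and let $al$ be m-greedy or e-greedy. For every integer $w\ge0$,*

$$\frac{\bar L(\mathcal A^*_{al}(T))}{A}\le\ln\Bigl(1+\frac{n^w}{A^{w+1}}+\frac K{A^{w+2}}\Bigr)+(w+2)\bigl(8+\ln(w+1)\bigr).$$

*Proof.* For full systems, let $I$ be the set of all pairs $(r,t)$. For complete systems, let $I$ contain, for each row $r$, one pair that minimizes $l(T,r,t)$. In both cases, $A$ is the average of $l(T,r,t)$ over $I$, and $|I|\ge\sum_tN_t$. Let $\bar\varphi$ be the average over $I$ of the functions $\varphi$ of the associated set cover problems. By Lemma 1,

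$$\bar L(\mathcal A^*_{al}(T))\le A+\int_1^\infty\frac{\bar\varphi(g)}{g^2}\,dg. \tag{4}$$

We have $\bar\varphi(g)\le\min\{Ag,K\}$. For each $t$, apply Lemma 3 with $B$ the set of rows with decision $t$ and $R=\{r:(r,t)\in I\}$. Summing over $t$ and using (2), we get, for every integer $s\ge256$,

$$\bar\varphi(g)\le(w+1)sg+(1+8n/s)^w+K(8/s)^{w+1}. \tag{5}$$

Put $Q=1+n^w/A^{w+1}+K/A^{w+2}$. For $g\ge Q$, let $z=(Q/g)^{1/(w+2)}\le1$. Then

$$gAz=\frac{QA}{z^{w+1}}\ge\Bigl(\frac n{Az}\Bigr)^w+\frac K{(Az)^{w+1}}. \tag{6}$$

We claim that $\bar\varphi(g)\le258(w+1)gAz$. If $Az<1$, then $\bar\varphi(g)\le K\le gAz$ by (6). Otherwise, take $s=\lceil256Az\rceil$, so that $256\le s\le257Az$. If $s\ge n$, then $\bar\varphi(g)\le Ag\le ng\le257gAz$. If $s<n$, then $1+8n/s\le n/(Az)$ and $8/s\le1/(Az)$, and the claim follows from (5) and (6).

Let $G=Q\,(258(w+1))^{w+2}$. For $g\ge G$, the claim reads $\bar\varphi(g)\le Ag(G/g)^{1/(w+2)}$. For $g<G$, we use $\bar\varphi(g)\le Ag$. The right-hand side of (4) is therefore at most $A(1+\ln G+w+2)$. It remains to note that $\ln258<6$ and $w+3\le2(w+2)$. □

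For $w=0$, the ratio is at most $\ln(2+K/A^2)+16$, regardless of the number of attributes. For $w=\lfloor1/\beta\rfloor$ and $T\in\mathcal T^*(\alpha,\beta)$, both fractions under the logarithm are at most $K^\theta$. This gives the following statement.

**Corollary 1.** *For $T\in\mathcal T^*(\alpha,\beta)$ and $al$ equal to m-greedy or e-greedy,*

$$\bar L(\mathcal A^*_{al}(T))\le\bar L^*(T)\bigl(\max\{\theta,0\}\ln K(T)+O(1)\bigr).$$

## 5 Lower Bounds on the Average Length of Rules

In this section, $\theta>0$. All tables have two decisions, so we omit the superscripts $c$ and $f$. Take $w=w_0$ if $w_0\beta\ge1-\alpha$, and $w=w_0+1$ otherwise. Then $w\ge1$, and (1) gives

$$\mu:=\min\{1,w\beta\}=\theta+(w+1)\alpha .$$

In particular, $\alpha<\beta$. Put $\kappa=\lceil1/\alpha\rceil$ and $\gamma=1/(\kappa(12\kappa w)^w)$.

### 5.1 Tables in Which Half of the Rows Encode a Given Problem

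The construction uses the polynomial superimposed codes of Kautz and Singleton [6], which play the role of the projective planes in [7]. We attach the evaluation points to the members of a known cover. This ensures that the new attributes leave the optimum unchanged.

Let $(P,F)$ be a set cover problem with a given cover $O_1,\dots,O_q$, and let $K$ be a sufficiently large power of two such that

$$q\ge K^\alpha,\qquad|F|\le K^\beta/3,\qquad|P|q^w\le\gamma K^\mu. \tag{7}$$

Partition $P$ into possibly empty sets $P_i\subseteq O_i$, $i\in[q]$. Choose a prime $p$ with $\kappa q\le p\le2\kappa q$, and distinct *points* $\xi_{ij}\in\mathbb F_p$ for $i\in[q]$ and $j\in[\kappa]$.

Let $v$ be the largest power of two not exceeding $\min\{K^{1/w},K^\beta/(3w)\}$. Then $v^w\ge(6w)^{-w}K^\mu$, and $K=2^hv^w$ for an integer $h\ge0$. Since $p^\kappa\ge K$, we can choose a set $\mathcal G$ of $v$ polynomials over $\mathbb F_p$ of degree at most $\kappa$.

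The attributes are $a_S$ for $S\in F$; $b_{m,f}$ for $m\in[w]$ and $f\in\mathcal G$; and $d_1,\dots,d_h$. Below, $\mathbf 1[\cdot]$ is the indicator of a statement.

- *Rows with decision 2* are indexed by $(f_1,\dots,f_w)\in\mathcal G^w$ and $z\in\{0,1\}^h$. Their entries are
$$a_S=0,\qquad b_{m,f}=\mathbf 1[f=f_m],\qquad(d_1,\dots,d_h)=z.$$
- *Rows with decision 1* are indexed by $x\in P$, $j\in[\kappa]$, $y\in\mathbb F_p^w$, and $z\in\{0,1\}^h$. For $x\in P_i$, their entries are
$$a_S=\mathbf 1[x\in S],\qquad b_{m,f}=\mathbf 1[f(\xi_{ij})=y_m],\qquad(d_1,\dots,d_h)=z.$$

Every row with decision 1 has some $a_S\ne0$, so it differs from all rows with decision 2. Rows with decision 1 may coincide, and we resolve this in two ways. The binary table $T_1$ is obtained by merging equal rows. For the table $T_2$, number the rows with decision 1 by distinct positive integers, and replace each 1 in the columns $a_S$ with the number of its row. Both tables can be constructed in time polynomial in $K$.

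**Lemma 4.** *Let $T\in\{T_1,T_2\}$ and $C=C_{\min}(P,F)$. Then $K(T)=K$, $n(T)\le K^\beta$, and the fraction $\lambda$ of rows with decision 2 is at least $1/2$. A rule of length $\ell$ for any such row can be transformed in polynomial time into a cover for $(P,F)$ with at most $\ell$ sets. Moreover,*

$$C/2\le\bar L(T)\le\lambda(C+1).$$

*Proof.* There are exactly $2^hv^w=K$ rows with decision 2. The number of rows with decision 1 is at most

$$2^h\kappa|P|p^w\le2^h\kappa(2\kappa)^w\gamma K^\mu=2^h(6w)^{-w}K^\mu\le K .$$

Also, $n(T)=|F|+wv+h\le\frac23K^\beta+\log_2K\le K^\beta$.

Fix a row $r$ with index $(f_1,\dots,f_w,z)$. For $x\in P_i$ and $j\in[\kappa]$, its *core row* $(x,j)$ is the row with decision 1 indexed by $x$, $j$, $y=(f_1(\xi_{ij}),\dots,f_w(\xi_{ij}))$, and the same $z$. The conditions satisfied by $r$ are of three types.

- The *locating* conditions are $b_{m,f_m}=1$ and those that fix the bits of $z$. They cover no core row.
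- The condition $a_S=0$ covers the core row $(x,j)$ exactly when $x\in S$.
- The condition $b_{m,f}=0$, where $f\ne f_m$, covers the core row $(x,j)$ with $x\in P_i$ exactly when $f(\xi_{ij})=f_m(\xi_{ij})$. We say that it *hits* the points satisfying this equality. It hits at most $\kappa$ points.

Take a rule for $(r,1)$ with $\ell'$ conditions of the third type. There are at most $\ell'$ indices $i$ for which all of $\xi_{i1},\dots,\xi_{i\kappa}$ are hit. Take the sets $O_i$ for these indices, and all sets $S$ for which the rule contains $a_S=0$. If $x\in P_i$ and some $\xi_{ij}$ is not hit, then the core row $(x,j)$ must be covered by a condition $a_S=0$ with $x\in S$. So the chosen sets cover $P$, and their number is at most the length of the rule.

Conversely, every cover gives a rule made of conditions $a_S=0$. Thus $l(T,r,1)=C$. A row with decision 1 has a rule of length 1, given by any nonzero entry in a column $a_S$. Hence $\bar L(T)=\lambda C+1-\lambda$, and the last assertion follows from $\lambda\ge1/2$. □

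### 5.2 Arbitrary Polynomial-Time Algorithms

The next theorem shows that the coefficient in Corollary 1 cannot be reduced.

**Theorem 2.** *Let $\mathrm P\ne\mathrm{NP}$, $\theta=\theta(\alpha,\beta)>0$, and $0<\varepsilon<1$. No polynomial-time algorithm constructs, for every binary table $T\in\mathcal T(\alpha,\beta)$ with two decisions and sufficiently large $K(T)$, a complete or full system of inhibitory rules with average length at most*

$$(1-\varepsilon)\,\theta\,\bar L(T)\ln K(T).$$

*Proof.* Suppose that such an algorithm exists. Choose $0<\eta<\min\{1,\beta-\alpha\}$ with $(1-\varepsilon)(1+w\eta)<1-\eta$. Let $(P_0,F_0)$ be a set cover problem with large $k=|P_0|$, with $|F_0|\le k^\eta$, and with optimum $C_0$.

Let $K$ be the least power of two such that $\gamma K^\theta\ge3^{w+1}k^{1+w\eta}$. Then $k\le K\le k^{O(1)}$ and

$$\theta\ln K=(1+w\eta)\ln k+O(1).$$

Let $(P,F)$ be the disjoint union of $\nu=\lceil2K^\alpha\rceil$ copies of $(P_0,F_0)$. Use all of $F$ as the given cover, so that $K^\alpha\le q=|F|\le3K^\alpha k^\eta$. Conditions (7) hold, since $3K^{\alpha+\eta}\le K^\beta/3$ for large $K$ and

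$$|P|q^w\le3^{w+1}K^{(w+1)\alpha}k^{1+w\eta}\le\gamma K^\mu .$$

Construct $T_1$. We have $C_{\min}(P,F)=\nu C_0\ge2K^\alpha$, so $T_1\in\mathcal T(\alpha,\beta)$ by Lemma 4.

Run the algorithm on $T_1$, and put $\rho=(1-\varepsilon)\theta\ln K$. Some row with decision 2 receives a rule of length at most $\rho\bar L(T_1)/\lambda\le\rho(\nu C_0+1)$. Transform the shortest such rule into a cover for $(P,F)$, and select the copy in which this cover uses the fewest sets. For large $k$, this gives a cover for $(P_0,F_0)$ of cardinality at most

$$\rho(1+1/\nu)C_0=\bigl((1-\varepsilon)(1+w\eta)+o(1)\bigr)C_0\ln k\le(1-\eta)C_0\ln k .$$

All steps take polynomial time, contrary to Proposition 1. □

*Remark 2.* For fixed $\beta$, we have $\theta\to1$ as $\alpha\to0$. Thus, when the optimum is unrestricted, the $(1-\varepsilon)\ln K$ lower bound proved in [13] for the depth also holds for the average length.

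### 5.3 The Modified Greedy Algorithm

For m-greedy, the ratio can be determined up to an additive constant without any complexity assumption. We apply the construction to a standard hard problem for the greedy algorithm, of the kind used in [5, 14].

**Theorem 3.** *Let $\theta=\theta(\alpha,\beta)>0$. For every sufficiently large power of two $K$, there is a table $T\in\mathcal T(\alpha,\beta)$ with two decisions and $K(T)=K$ such that, however ties are broken,*

$$\bar L(\mathcal A_{m\text{-}greedy}(T))\ge\bar L(T)\bigl(\theta\ln K-O(1)\bigr).$$

*Proof.* Put $q=\lceil4K^\alpha\rceil$ and $M=\lfloor\gamma K^\mu/q^{w+1}\rfloor=\Theta(K^\theta)$. Let $P=[qM]$, and let $O_i=P_i$, $i\in[q]$, be its residue classes modulo $q$. Define

$$u_0=qM,\qquad u_\ell=\max\{0,\;u_{\ell-1}-\lceil u_{\ell-1}/q\rceil-1\},$$

and let $J$ be the first index with $u_J=0$. The family $F$ consists of the sets $O_i$ and the disjoint intervals $G_\ell=\{u_\ell+1,\dots,u_{\ell-1}\}$, $\ell\in[J]$.

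We have $u_\ell\le(1-1/q)u_{\ell-1}$ and $u_\ell+2q\ge(1-1/q)(u_{\ell-1}+2q)$. Hence

$$(q-1)\ln(M/2)\le J\le q\ln(qM)+1 .$$

Since $\alpha<\beta$, conditions (7) hold for large $K$. Every set has at most $M+1$ elements, so $q/2\le C_{\min}(P,F)\le q$. Let $T=T_2$. By Lemma 4, $T\in\mathcal T(\alpha,\beta)$ and $\bar L(T)\le\lambda(q+1)$.

Run m-greedy for a row with decision 2. As long as only locating conditions have been chosen, all pairs $(x,j)$ have the same number of uncovered rows. An unused locating condition covers at least half of the uncovered rows. A condition $a_S=0$ covers a fraction at most $2/q$ of them. A condition $b_{m,f}=0$ covers a fraction $1/p$ before $b_{m,f_m}=1$ is chosen, and at most $1/q$ afterwards. The algorithm therefore chooses all locating conditions first, and exactly the core rows remain.

Suppose next that the uncovered rows are the core rows with $x\le u=u_{\ell-1}$, where $\ell<J$. The condition for $G_\ell$ covers $\kappa(\lceil u/q\rceil+1)$ of them. Every other condition covers at most $\kappa\lceil u/q\rceil$. Thus the algorithm chooses $G_1,\dots,G_{J-1}$. It then finishes with one more condition, because $G_J$ covers everything that remains.

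No $G_\ell$ with $\ell<J$ is deleted as redundant. Such an interval contains two consecutive integers, so its core rows involve two residue classes and at least $2\kappa$ points. The last condition cannot cover all these rows, and the locating conditions and the other intervals cover none of them.

Every row with decision 2 thus receives a rule of length at least $J-1$. The ratio is at least

$$\frac{\lambda(J-1)}{\lambda(q+1)}\ge\frac{(q-1)\ln(M/2)-1}{q+1}=\theta\ln K-O(1).\qquad\square$$

## 6 Conclusions

Because the rows of a decision table are distinct, their set cover problems constrain one another. We have determined the effect of this constraint on the average length of complete and full systems of inhibitory rules. On the classes $\mathcal T^*(\alpha,\beta)$ with $\theta>0$, the m-greedy and e-greedy algorithms of [13] have ratio at most $\theta\ln K+O(1)$, which is strictly better than the row-by-row bound in the leading term. Unless $\mathrm P=\mathrm{NP}$, the coefficient $\theta$ is optimal among all polynomial-time algorithms.

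The additive constant in Theorem 1 has not been optimized, and it is too large to be informative for the small tables tested in [13]. We also leave open whether another polynomial-time algorithm can improve the ratio $\theta\ln K$ by an unbounded lower-order term.
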